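# A Sharp Square-Root Law for Unique Information in Non-Negative, Invariant Partial Information Decompositions of Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several partial information decompositions (PIDs) are available for Gaussian systems with two vector sources. We study what non-negativity on the Williams–Beer lattice allows when there are more sources, taking redundancy to be a function of the joint distribution of its arguments and the target. Non-negativity for three sources already forces the shared and unique information of two sources to depend only on the source–target marginals. For a scalar target, the two-source PID must then be the minimum mutual information PID, $I_{mmi}$. Hence neither $I_{ig}$ (Kay, 2024) nor $I_{dep}$ (Kay and Ince, 2018) has a non-negative extension. The main theorem concerns vector targets, and PIDs that are non-negative for every number of sources and invariant under invertible linear maps of the target. If two sources have the same canonical correlations with the target, their unique information is at most a constant times $\sqrt{\iota I}$. Here $I$ is the mutual information of either source and $\iota$ is that of its first canonical pair. When the sources observe orthogonal parts of the target, we find the largest possible unique information up to an absolute constant, for every common list of canonical correlations. If such a PID also scales linearly over independent copies, it depends only on canonical correlations, and its redundancy lies between that of an explicit PID, $I_{cc}$, and that of $I_{mmi}$.

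**Keywords:** partial information decomposition; unique information; Gaussian systems; canonical correlation; metrics of negative type

## 1. Introduction

The partial information decomposition (PID) of Williams and Beer [1] divides the information that several sources carry about a target into non-negative shared, unique and synergistic parts. Their redundancy measure was criticised for confusing the same information with the same *amount* of information [2]. Much subsequent work has sought a measure that separates the two and remains non-negative for any number of sources.

For Gaussian systems with a scalar target, Barrett [3] showed that a non-negative two-source PID must be $I_{mmi}$, provided that its shared information depends only on the two source–target marginals. This proviso, assumption $(*)$ of [4], is disputed. It is not satisfied by the $I_{dep}$ PID [5], or by the information-geometric PID, $I_{ig}$, which Kay [7] developed for vector variables from the work of Niu and Quinn [6]. Kay asked whether $I_{ig}$ can be extended beyond two sources.

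For vector targets, Barrett's conclusion fails [8], and there are several further proposals [8–11]. The Blackwell PID of [9] treats any number of sources, but gives up the inclusion–exclusion relations of the Williams–Beer lattice. The best-known impossibility theorems for that lattice [12,13] use discrete variables that are pairwise, but not jointly, independent; see [14] for a review. Jointly Gaussian variables cannot behave in this way, and those theorems do not apply to a PID defined only on Gaussian systems.

Here, we work entirely with non-singular Gaussian systems and obtain three results.

(a) Assumption $(*)$ follows from non-negativity for three sources. This removes the proviso from Barrett's theorem for such PIDs, and it shows that $I_{ig}$ and $I_{dep}$ have no non-negative extension to the three-source lattice.

(b) A PID that is non-negative for every number of sources, and invariant under linear changes of the target, obeys a square-root law. Suppose that two independent sources each observe their own $k$ independent coordinates of the target, with equal precision. Then only of order $\sqrt k$ coordinates' worth of information can be unique, and the rest must be reported as shared. We prove the bound for arbitrary canonical correlations, with a constant independent of dimension and noise level, and give a PID which attains its order.

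(c) If such a PID scales linearly over independent copies, it cannot detect which directions of the target a source observes. We identify the smallest and largest redundancy measures of this kind.

## 2. Methods

### 2.1. Notation

A *system* consists of sources $\mathbf X_1,\dots,\mathbf X_n$, of any finite dimensions, and a target $\mathbf Y$ of dimension $d$. They are jointly Gaussian, with zero mean and positive definite covariance matrix. Formulae are written for a target with covariance $I_d$; in general, $\mathbf Y$ is replaced in them by $\mathrm{Cov}(\mathbf Y)^{-1/2}\mathbf Y$. Logarithms are natural, $\preceq$ is the positive semi-definite order, and $\|\cdot\|_F$ is the Frobenius norm.

For $a\subseteq\{1,\dots,n\}$, the vector $\mathbf X_a$ stacks the sources indexed by $a$. Any such vector has the form $\mathbf X=H\mathbf Y+\mathbf N$, where $\mathbf N\sim N(\mathbf 0,\Gamma)$ is independent of $\mathbf Y$. We call $(H,\Gamma)$ its *channel* and $J=H^T\Gamma^{-1}H$ its *information matrix*. Then $\mathrm{Cov}(\mathbf Y|\mathbf X)=(I_d+J)^{-1}$ and

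$$I[\mathbf X;\mathbf Y]=\mathcal I(J):=\tfrac12\log|I_d+J|=\sum_{i=1}^d\iota_i(J),\qquad \iota_i(J)=\tfrac12\log(1+\lambda_i(J)),$$

where $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $J$. The squared canonical correlations between $\mathbf X$ and $\mathbf Y$ are $\lambda_i/(1+\lambda_i)$, so $\iota_i$ is the information in the $i$th canonical pair.

Every $J\succeq0$ is the information matrix of some source. Enlarging a collection of sources increases $J$, and sources with independent noises have additive information matrices. By concavity,

$$\mathcal I(M)-\mathcal I(J)\le\tfrac12\mathrm{Tr}(M-J)\qquad(0\preceq J\preceq M).\tag{1}$$

The square-root law is expressed through

$$\Phi(J)=\frac12\int_0^1\big\|J(I_d+tJ)^{-1}\big\|_F\,dt.\tag{2}$$

Replacing the Frobenius norm in (2) by the trace gives $\mathcal I(J)$, and replacing it by the operator norm gives $\iota_1(J)$. The Cauchy–Schwarz inequality therefore yields

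$$\Phi(J)\le\sqrt{\iota_1(J)\,\mathcal I(J)}.\tag{3}$$

If $J$ has $k$ non-zero eigenvalues, all equal, then $\mathcal I(J)=k\iota_1$ and $\Phi(J)=\sqrt k\,\iota_1$.

### 2.2. Some Metric Geometry

A pseudometric $\rho$ has *negative type* if $\sum_{i,j}c_ic_j\rho(x_i,x_j)\le0$ for all finite sets of points and all real $c_i$ with zero sum. By Schoenberg's theorem [15], this holds if and only if $\rho(x,y)=\|F(x)-F(y)\|^2$ for some map $F$ into a real Hilbert space.

We also use Mehler's formula for the Hermite expansion [16] (Ch. 4). Let $A,B$ be independent $k\times r$ matrices with independent standard Gaussian entries. Let $F(A)$ be square integrable, with values in a separable real Hilbert space $\mathcal H$. There are tensors $x_\ell\in(\mathbb R^k)^{\otimes\ell}\otimes(\mathbb R^r)^{\otimes\ell}\otimes\mathcal H$ such that, for every symmetric $k\times k$ matrix $T$ of operator norm at most one,

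$$\mathbb E\big\|F(A)-F\big(TA+(I_k-T^2)^{1/2}B\big)\big\|^2=2\sum_{\ell\ge1}\big\langle x_\ell,(I-T^{\otimes\ell})x_\ell\big\rangle.\tag{4}$$

Here $T^{\otimes\ell}$ acts on the factor $(\mathbb R^k)^{\otimes\ell}$.

### 2.3. The Partial Information Decomposition

A *PID* is specified by a redundancy $I_\cap[\mathbf X_{a_1},\dots,\mathbf X_{a_m};\mathbf Y]$, defined for non-empty collections of sources in all systems. As in [1], it is a function of the joint distribution of the displayed vectors, so it does not depend on which other sources are present. It is symmetric in its $m$ arguments, equals mutual information when $m=1$, and is unchanged by deleting a collection that contains another one.

Möbius inversion on the Williams–Beer lattice gives the *atoms*. Following [17], we index them by the increasing functions $f$ from subsets of $\{1,\dots,n\}$ to $\{0,1\}$ with $f(\emptyset)=0$ and $f(\{1,\dots,n\})=1$. The atoms $\Pi(f)$ satisfy

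$$I_\cap[\mathbf X_{a_1},\dots,\mathbf X_{a_m};\mathbf Y]=\sum_f\Pi(f)\,f(a_1)\cdots f(a_m).\tag{5}$$

For two sources they are denoted by Shd, Unq1, Unq2 and Syn. The redundancy of $I_{mmi}$ is $\min_jI[\mathbf X_{a_j};\mathbf Y]$. We call a PID

- *non-negative for $n$ sources* if all atoms of all $n$-source systems are non-negative;
- *invariant* if $I_\cap$ is unchanged by invertible linear maps of the target;
- *extensive* if replacing every source and the target by $N$ independent copies, drawn jointly, multiplies $I_\cap$ by $N$.

No continuity is assumed. The information unique to $\mathbf X_a$ relative to $\mathbf X_b$ is

$$u(\mathbf X_a,\mathbf X_b)=I[\mathbf X_a;\mathbf Y]-I_\cap[\mathbf X_a,\mathbf X_b;\mathbf Y]=\sum_f\Pi(f)\,f(a)(1-f(b)).\tag{6}$$

## 3. Results

### 3.1. Non-Negativity for Three Sources

We begin with an elementary lemma, proved in Appendix A. Its triangle inequality was established for the particular measure of [4] by Rauh et al. [18], who also explained why a multivariate decomposition suggests it.

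**Lemma 1.** *If a PID is non-negative for three sources, then in every system*

$$0\le u(\mathbf X_1,\mathbf X_2)\le I[\mathbf X_1;\mathbf Y|\mathbf X_2],\qquad u(\mathbf X_1,\mathbf X_3)\le u(\mathbf X_1,\mathbf X_2)+u(\mathbf X_2,\mathbf X_3).$$

Turning the noise of a source through a small angle, towards an independent noise, creates conditional information only of second order in that angle. The triangle inequality then prevents $u$ from depending on the noise correlation at all. This leads to the following theorem, with proof in Appendix B.

**Theorem 1.** *Suppose that a PID is non-negative for three sources, and fix the distribution of the target. There is a continuous function $U$ such that $\mathrm{Unq1}=U(J_1,J_2)$ in every two-source system. It satisfies the triangle inequality, $U(J,K)=0$ when $J\preceq K$, and*

$$U(J,K)\le\mathcal I(M)-\mathcal I(K)\qquad\text{whenever }M\succeq J,\ M\succeq K.\tag{7}$$

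*In particular, if $\mu_1,\dots,\mu_d$ are the eigenvalues of $(I_d+K)^{-1}(I_d+J)$, then*

$$U(J,K)\le\tfrac12\sum_i\log\max(\mu_i,1),\qquad U(J,K)\le\tfrac12\mathrm{Tr}(J-K)_+,\tag{8}$$

*where the subscript denotes the positive part of a symmetric matrix.*

*If the PID is non-negative for every number of sources, then every redundancy is a function $R$ of the information matrices of its arguments, and*

$$R(J_1,\dots,J_m)\ge R(K_1,\dots,K_m)-\sum_{j=1}^mU(K_j,J_j).\tag{9}$$

The first bound in (8) is the Gaussian closed form [9,10] of the unique information of [4]. That it bounds every non-negative PID satisfying $(*)$ is due to [4]. The new point is that $(*)$ need not be assumed.

When $d=1$, information matrices are numbers and so are totally ordered. Taking every $K_j$ in (9) to be the smallest $J_j$ gives the second part of the next statement.

**Corollary 1.** *For a scalar target, a PID that is non-negative for three sources agrees with $I_{mmi}$ on all two-source systems. If it is non-negative for every number of sources, it agrees with $I_{mmi}$ on all systems with a scalar target.*

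Three sources also suffice to rule out the requirement that independent observations of independent features share nothing. The proof is in Appendix C.

**Proposition 1.** *If a PID is non-negative for three sources, there are two independent scalar sources, observing orthogonal directions of a two-dimensional target, for which $\mathrm{Shd}\ge\frac14\log\frac43$.*

### 3.2. Two Non-Negative PIDs for Vector Targets

Williams and Beer obtained non-negativity by splitting mutual information into monotone pieces and taking a minimum within each piece. We apply their device to two other splittings, by *canonical correlation* and by *random direction*:

$$I_{cc}(J_1,\dots,J_m)=\sum_{i=1}^d\min_j\iota_i(J_j),\tag{10}$$

$$I_{rd}(J_1,\dots,J_m)=\frac12\int_0^1\mathbb E\,\min_j\ \mathbf G^TJ_j(I_d+tJ_j)^{-1}\mathbf G\ dt,\qquad\mathbf G\sim N(\mathbf 0,I_d).\tag{11}$$

The following proposition is proved in Appendix D.

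**Proposition 2.** *Both $I_{cc}$ and $I_{rd}$ define invariant PIDs that are non-negative for every number of sources, and $I_{cc}$ is extensive. If $J_1$ and $J_2$ have the same eigenvalues and $J_1J_2=0$, then $I_{rd}$ gives $\mathrm{Unq1}\ge\frac2\pi\Phi(J_1)$.*

The condition $J_1J_2=0$ says that the sources observe orthogonal parts of the target.

### 3.3. Two Geometric Inequalities

Let $\mathrm{Gr}(k,r)$ be the set of $k$-dimensional subspaces of $\mathbb R^r$. Two of them are *adjacent* if their intersection has dimension at least $k-1$. It can take $k$ adjacent steps to pass from one subspace to another. For invariant metrics of negative type, the resulting bound of order $k$ on the diameter improves to order $\sqrt k$.

**Lemma 2.** *Let $\rho$ be a continuous, $O(r)$-invariant pseudometric of negative type on $\mathrm{Gr}(k,r)$, with $\rho\le\delta$ on adjacent pairs. Then $\rho\le12\lceil\sqrt k\,\rceil\,\delta$ on all pairs.*

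**Lemma 3.** *Let $\psi$ be a continuous function on $O(r)$ such that $(g,h)\mapsto\psi(g^{-1}h)$ is a pseudometric of negative type. If $v$ is uniform on the unit sphere, then*

$$\psi(g)\le48\sqrt r\ \mathbb E\,\psi(I_r-2vv^T)\qquad\text{for all }g\in SO(r).$$

The proofs are in Appendices E and F. They use the idea, from Kindler and O'Donnell [19], of dividing a rotation of Gaussian space into equal small steps. The conclusions are in the spirit of the known obstructions to embedding the nuclear norm in $L_1$; see [20].

### 3.4. The Square-Root Law

The main theorem is proved in Appendix G.

**Theorem 2.** *Suppose that a PID is invariant and is non-negative for every number of sources. Let $J_1,\dots,J_m$ be the information matrices of the arguments of a redundancy, and let $\Lambda$ be the diagonal matrix with entries $\min_j\lambda_i(J_j)$, $i=1,\dots,d$. Then*

$$I_{cc}-900\,(m-1)\,\Phi(\Lambda)\ \le\ I_\cap\ \le\ I_{mmi}.\tag{12}$$

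*If $\Lambda$ has $k$ non-zero entries, all equal, then $900\,\Phi(\Lambda)$ may be replaced by $12\lceil\sqrt k\,\rceil\,\iota_1(\Lambda)$.*

*In particular, two sources having the same canonical correlations with the target satisfy*

$$\mathrm{Unq1}=\mathrm{Unq2}\le900\,\Phi(J_1)\le900\sqrt{\iota_1(J_1)\,I[\mathbf X_1;\mathbf Y]}.\tag{13}$$

*If also $J_1J_2=0$, the supremum of $\mathrm{Unq1}$ over all such PIDs lies between $\frac2\pi\Phi(J_1)$ and $900\,\Phi(J_1)$.*

Taking $N$ independent copies multiplies $\Phi$ by only $\sqrt N$. For an extensive PID, we may apply (12) and (13) to $N$ copies, divide by $N$, and let $N\to\infty$. The error term in (12) disappears, and $U(J,K)=0$ whenever $J$ and $K$ have the same eigenvalues. Together with (9) and Proposition 2, this gives the following.

**Corollary 2.** *Suppose that a PID is invariant, extensive and non-negative for every number of sources. Then each redundancy depends only on the canonical correlations of its arguments with the target, and*

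$$I_{cc}\le I_\cap\le I_{mmi}.$$

*Both $I_{cc}$ and $I_{mmi}$ have these three properties, so neither bound can be improved.*

The two bounds differ in general. For eigenvalue lists $(3,0)$ and $(1,1)$, they are $\frac12\log2$ and $\log2$.

### 3.5. Some Examples and Illustrations

**Example 1.** *A system on which $I_{ig}$ and $I_{dep}$ cannot be extended.*

Let $X_i=Y+N_i$ for $i=1,2,3$, where $Y$ and the noises are scalars of unit variance. Take noise correlations $c_{12}=c_{23}=2/3$ and $c_{13}=0$, which give a non-singular system. For a pair with noise correlation $c\ge0$, Proposition 1 of [7], with $t^*=1/2$, and the formulae of [5] give

$$u_{ig}=\tfrac12\log\frac{5-c}{4},\qquad u_{dep}=\tfrac12\log\frac{3+c}{2+2c}.$$

By (A1), the atoms at the nodes $\{2\}$, $\{2\}\{13\}$ and $\{1\}\{3\}$ sum to $\frac12\log\frac{169}{180}$ in any extension of $I_{ig}$. They sum to $\frac12\log\frac{121}{150}$ in any extension of $I_{dep}$. Both values are negative.

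**Example 2.** *The equi-correlation model.*

In the models $p$ and $p_7$ of [7] (Example 2), the target is three-dimensional. Both information matrices are multiples of $\mathbf 1\mathbf 1^T$, with $J_1\preceq J_2$. By Theorem 1, every PID that is non-negative for three sources has $\mathrm{Unq1}=0$, and so reproduces the $I_{mmi}$ results for these models. Under $p_7$, the $I_{ig}$ and $I_{dep}$ methods assign 15.0% and 35.1% of the joint mutual information to Unq1.

**Example 3.** *Independent channels.*

Let $\mathbf Y=(\mathbf Y',\mathbf Y'')$, $\mathbf X_1=\mathbf Y'+\mathbf N_1$ and $\mathbf X_2=\mathbf Y''+\mathbf N_2$, where $\mathbf Y',\mathbf Y'',\mathbf N_1,\mathbf N_2$ are independent standard Gaussian vectors in $\mathbb R^k$. Each source carries information $k\iota$, with $\iota=\frac12\log2$. Table 1 compares the values of Unq1.

**Table 1.** Unique information for $k$ independent channels per source.

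| PID | Unq1 |
|---|---|
| $I_{dep}$, and the measure of [4] | $k\iota$ |
| $I_{ig}$ | $\frac k2\log\frac{49}{32}$ |
| Any invariant PID, non-negative for every number of sources | at most $12\lceil\sqrt k\,\rceil\,\iota$ |
| $I_{rd}$ | asymptotic to $\sqrt{2k/\pi}\ \iota$ |
| $I_{cc}$, $I_{mmi}$ | $0$ |

Invariance cannot be omitted from Theorem 2. The construction of Appendix D may be applied to the monotone pieces $I[\mathbf X;Y_i|Y_1,\dots,Y_{i-1}]$. It gives a non-negative PID, dependent on the target coordinates, with $\mathrm{Unq1}=k\iota$ in this example.

## 4. Discussion

For two Gaussian sources, non-negativity leaves a wide choice of PID. Much of that choice disappears when the same redundancy has to serve larger systems. With a scalar target, non-negativity for three sources already selects $I_{mmi}$ for every pair. With a vector target, invariance and non-negativity for every number of sources allow the relative orientation of two sources to affect their shared information by at most a square-root term. Under these assumptions, the confusion between the same information and the same amount of information cannot be avoided in high dimensions.

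The results do not diminish $I_{ig}$ or $I_{dep}$ as two-source methods. They show that an extension of either must allow negative atoms, let the redundancy of a pair depend on the other sources, or give up the lattice equations (5). When the assumptions of Corollary 2 are accepted, the possible values of a redundancy form exactly the interval from $I_{cc}$ to $I_{mmi}$, since mixtures of the two have the same properties. Both endpoints are available from a canonical correlation analysis.

The constants in Theorem 2 have not been optimised, and the bounds are informative only when many canonical pairs contribute. The proof also uses systems with arbitrarily many sources. The best constant, and the largest unique information compatible with non-negativity for a fixed number of sources, are not determined here.

## Appendix A. Proof of Lemma 1

Since $u$ depends only on the pair and the target, we may add an independent source or delete others, and so assume that $n=3$. The inequalities $0\le f(1)(1-f(2))\le f(12)-f(2)$, with (5) and (6), give the first claim. For $x,y,z\in\{0,1\}$,

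$$x(1-y)+y(1-z)-x(1-z)=y(1-x)(1-z)+xz(1-y).$$

Put $(x,y,z)=(f(1),f(2),f(3))$ and sum against $\Pi(f)$. In the usual antichain notation,

$$u(\mathbf X_1,\mathbf X_2)+u(\mathbf X_2,\mathbf X_3)-u(\mathbf X_1,\mathbf X_3)=\Pi_{\{2\}}+\Pi_{\{2\}\{13\}}+\Pi_{\{1\}\{3\}}.\tag{A1}$$

The right-hand side is non-negative. ∎

## Appendix B. Proof of Theorem 1

**Step 1: conditionally independent copies.** Fix a channel $(H,\Gamma)$ with information matrix $J$. For $0\le c<1$, let $w(c)$ be the value of $u$ for two sources with this channel and noise cross-covariance $c\Gamma$. Together they have information matrix $2J/(1+c)$. By Lemma 1 and (1),

$$w(c)\le\tfrac12(1-c)\,\mathrm{Tr}J.$$

Put $c_j=1-3^{-j}$. Consider three such sources with noise covariance

$$\begin{bmatrix}1&c_{j+1}&c_j\\c_{j+1}&1&c_{j+1}\\c_j&c_{j+1}&1\end{bmatrix}\otimes\Gamma.$$

With $\epsilon=3^{-j-1}$, the first factor has determinant $3\epsilon^2(1-2\epsilon)>0$. Its other leading minors are positive, so the system is non-singular. The triangle inequality gives $w(c_j)\le2w(c_{j+1})$. Therefore

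$$w(0)\le2^jw(c_j)\le\tfrac12(2/3)^j\,\mathrm{Tr}J$$

for every $j$, and $w(0)=0$.

**Step 2: dependence only on channels.** Given sources $\mathbf X_1,\mathbf X_2$, add a source $\mathbf X_1'$ with the channel of $\mathbf X_1$ and an independent noise. Step 1 gives $u(\mathbf X_1,\mathbf X_1')=u(\mathbf X_1',\mathbf X_1)=0$. By the triangle inequality, $u(\mathbf X_1,\mathbf X_2)=u(\mathbf X_1',\mathbf X_2)$. The latter is determined by the two channels.

**Step 3: ordered sources.** Suppose that $J_1\preceq J_2$. Write $\bar{\mathbf X}_i=\Gamma_i^{-1/2}\mathbf X_i=\bar H_i\mathbf Y+\bar{\mathbf N}_i$. Since $\|\bar H_1y\|\le\|\bar H_2y\|$ for all $y$, we have $\bar H_1=C\bar H_2$ for some $C$ of operator norm at most one.

By Step 2, we may couple the noises as we please. For $0<c<1$, take $\bar{\mathbf N}_1=cC\bar{\mathbf N}_2+\mathbf Z$, where $\mathbf Z$ is independent of $(\bar{\mathbf N}_2,\mathbf Y)$ and has covariance $I-c^2CC^T\succeq(1-c^2)I$. Then

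$$\bar{\mathbf X}_1-cC\bar{\mathbf X}_2=(1-c)\bar H_1\mathbf Y+\mathbf Z.$$

The information matrix of the pair is therefore at most $J_2+\frac{1-c}{1+c}J_1$. Lemma 1 and (1) give $u(\mathbf X_1,\mathbf X_2)\le\frac12(1-c)\mathrm{Tr}J_1$. Letting $c\to1$ shows that $u(\mathbf X_1,\mathbf X_2)=0$.

**Step 4: the function $U$.** Any finite list of channels can be realised in one system by using independent noises. By Steps 2 and 3 and the triangle inequality, replacing either source by one with the same information matrix leaves $u$ unchanged. This defines $U$, which satisfies the triangle inequality. By (6),

$$U(J,K)-U(K,J)=\mathcal I(J)-\mathcal I(K).\tag{A2}$$

If $M\succeq J,K$, then $U(J,M)=U(K,M)=0$. Hence $U(J,K)\le U(M,K)=\mathcal I(M)-\mathcal I(K)$, which is (7).

For the first bound in (8), write $I_d+K=SS^T$ and $I_d+J=S\,\mathrm{diag}(\mu_i)S^T$, and take $I_d+M=S\,\mathrm{diag}(\max(\mu_i,1))S^T$. For the second, take $M=K+(J-K)_+$ and use (1). The second bound and the triangle inequality show that $U$ is continuous.

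**Step 5: general redundancies.** Now assume non-negativity for every number of sources. Given collections $a_1,\dots,a_m$ with information matrices $J_j$, add sources $b_1,\dots,b_m$ with channels $(K_j^{1/2},I_d)$ and independent noises. For every $f$,

$$\prod_jf(a_j)\ge\prod_jf(b_j)-\sum_jf(b_j)(1-f(a_j)),$$

and the same holds with the $a_j$ and $b_j$ interchanged. Each pair $(\mathbf X_{a_j},\mathbf X_{b_j})$ forms a non-singular system with $\mathbf Y$, so Step 4 applies to it. Sum the inequalities against $\Pi(f)$. Taking $K_j=J_j$ shows that the redundancy depends only on $J_1,\dots,J_m$. General $K_j$ then give (9). ∎

## Appendix C. Proof of Proposition 1

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and put $e_\pm=(e_1\pm e_2)/\sqrt2$. Let $P_1,P_2,P_\pm$ be the projections onto these vectors. Let $\alpha$ be the shared information for the information matrices $(3P_1,3P_2)$, and $\beta$ that for $(3P_+,6P_-)$. By Theorem 1, these numbers are well defined, and each is attained by a pair of independent scalar sources.

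Take $X_i=\sqrt3\,Y_i+N_i$ for $i=1,2$, with unit noise variances and noise correlation $1/2$. Their joint information matrix is $K=2P_++6P_-$. Add a third source with information matrix $3I_2$ and independent noise.

The atoms with $f(1)=1$ or $f(2)=1$ have total mass $\log4-\alpha=\mathcal I(3I_2)-\alpha$. All of them have $f(12)=1$. Those of positive mass also have $f(3)=1$, because $U(3P_i,3I_2)=0$. Hence $U(3I_2,K)\le\alpha$. By the triangle inequality and (A2),

$$\tfrac12\log4-\beta=U(3P_+,6P_-)\le U(3P_+,3I_2)+U(3I_2,K)+U(K,6P_-)\le\alpha+\tfrac12\log3.$$

Thus $\alpha+\beta\ge\frac12\log\frac43$. ∎

## Appendix D. Proof of Proposition 2

Suppose that $\mathcal I(J)=\int\phi_\omega(J)\,d\nu(\omega)$, where $\nu$ is a positive measure and each $\phi_\omega$ is increasing for $\preceq$, with $\phi_\omega(0)=0$. For $x>0$, put $f_{\omega,x}(a)=1$ if $\phi_\omega(J_a)>x$, and $0$ otherwise, where $J_a$ is the information matrix of $\mathbf X_a$. Let $\Pi(f)$ be the measure of $\{(\omega,x):f_{\omega,x}=f\}$ under the product of $\nu$ and Lebesgue measure. These non-negative atoms satisfy (5) for the redundancy $\int\min_j\phi_\omega(J_{a_j})\,d\nu(\omega)$.

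This covers (10), since ordered eigenvalues are increasing in $J$. It covers (11), since $J(I_d+tJ)^{-1}=t^{-1}\big(I_d-(I_d+tJ)^{-1}\big)$ is increasing in $J$.

A linear change of target conjugates all information matrices by one orthogonal matrix, which leaves (10) and (11) unchanged. Taking $N$ copies repeats each eigenvalue $N$ times, so $I_{cc}$ is extensive.

For the last claim, put $D_j=J_j(I_d+tJ_j)^{-1}$ and $Q_j=\mathbf G^TD_j\mathbf G$. The matrices $D_j$ have orthogonal ranges and the same eigenvalues $\sigma_i$, which we may assume are not all zero. Hence $Q_1-Q_2$ is distributed as $2\sum_i\sigma_i\xi_i\eta_i$, with independent standard Gaussian $\xi_i,\eta_i$. By the Cauchy–Schwarz inequality,

$$\mathbb E(Q_1-Q_2)_+=\sqrt{\tfrac2\pi}\ \mathbb E\Big(\sum_i\sigma_i^2\eta_i^2\Big)^{1/2}\ge\sqrt{\tfrac2\pi}\ \frac{\sum_i\sigma_i^2\,\mathbb E|\eta_i|}{\|D_1\|_F}=\frac2\pi\|D_1\|_F.$$

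Since $\mathrm{Unq1}=\frac12\int_0^1\mathbb E(Q_1-Q_2)_+\,dt$, the result follows. The first equality also gives the entry for $I_{rd}$ in Table 1. ∎

## Appendix E. Proof of Lemma 2

**Step 1: a tensor inequality.** For $v$ uniform on the unit sphere of $\mathbb R^k$ and $\ell\ge1$, we claim that

$$I-\mathbb E\,(I_k-vv^T)^{\otimes\ell}\ \succeq\ \frac{\ell}{2k+3\ell}\,I.\tag{A3}$$

Let $P_i$ act as $vv^T$ on the $i$th factor of $(\mathbb R^k)^{\otimes\ell}$. These projections commute. Put $Z=\sum_iP_i$ and $Q=I-\prod_i(I-P_i)$. Then $Q$ is a projection, $QZ=Z$, and $\mathbb EZ=(\ell/k)I$.

For $i\ne j$, the fourth moments of $v$ give

$$\mathbb E\,P_iP_j=\frac{I+S_{ij}+k\,\Omega_{ij}}{k(k+2)}.$$

Here $S_{ij}$ interchanges factors $i$ and $j$, and $\Omega_{ij}$ projects these two factors onto the unit vector $k^{-1/2}\sum_ae_a\otimes e_a$.

For distinct $i,j,j'$, direct multiplication gives $\Omega_{ij}\Omega_{ij'}\Omega_{ij}=k^{-2}\Omega_{ij}$, so $\|\Omega_{ij}\Omega_{ij'}\|=1/k$. For fixed $i$, the operator $\sum_{j\ne i}\Omega_{ij}$ has the same norm as the block Gram matrix $(\Omega_{ij}\Omega_{ij'})_{j,j'}$. Summing the norms of the blocks along a row bounds this by $1+\ell/k$. Consequently,

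$$\|\mathbb EZ^2\|\le\frac\ell k+\frac{2\ell^2+\ell(k+\ell)}{k^2}=\frac{\ell(2k+3\ell)}{k^2}.$$

For a unit tensor $x$, the Cauchy–Schwarz inequality now gives

$$\frac{\ell^2}{k^2}=\big(\mathbb E\langle Qx,Zx\rangle\big)^2\le\mathbb E\langle x,Qx\rangle\cdot\frac{\ell(2k+3\ell)}{k^2},$$

which proves (A3).

**Step 2: comparison of two perturbations.** For $k\times r$ matrices of rank $k$, write $\rho(A,B)$ for the distance between their row spaces. By Schoenberg's theorem, $\rho(A,B)=\|F(A)-F(B)\|^2$. The map $F$ is continuous on the compact set $\mathrm{Gr}(k,r)$, so it is bounded with separable range, and (4) applies.

Let $A,B$ be independent standard Gaussian matrices, independent of $v$, and put

$$A^v=(I_k-vv^T)A+vv^TB,\qquad A_\theta=A\cos\theta+B\sin\theta.$$

These are also standard Gaussian matrices, and have rank $k$ almost surely. The row spaces of $A$ and $A^v$ both contain that of $(I_k-vv^T)A$, so they are adjacent. By (4) and (A3),

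$$\delta\ge\mathbb E\rho(A,A^v)\ge2\sum_{\ell\ge1}\frac{\ell}{2k+3\ell}\|x_\ell\|^2.$$

Let $p=\lceil\sqrt k\,\rceil$ and $\theta=\pi/(2p)$, so that $\theta^2\le3/k$. Then

$$1-\cos^\ell\theta\le\min\Big(1,\frac{3\ell}{2k}\Big)\le\frac{6\ell}{2k+3\ell}.$$

A second use of (4), with $T=(\cos\theta)I_k$, gives $\mathbb E\rho(A,A_\theta)\le6\delta$.

**Step 3: the diameter.** Each pair $(A_{j\theta},A_{(j+1)\theta})$ has the distribution of $(A,A_\theta)$, and $A_{p\theta}=B$. By the triangle inequality, $\mathbb E\rho(A,B)\le6p\delta$.

By invariance, the mean distance from a fixed subspace to the row space of $B$ is the same for every subspace. It is therefore at most $6p\delta$. Joining any two subspaces through the row space of $B$ and taking expectations gives $\rho\le12p\delta$. ∎

## Appendix F. Proof of Lemma 3

The case $r=1$ is trivial, so let $k=\lfloor r/2\rfloor\ge1$. Put $\delta=\mathbb E\psi(I_r-2vv^T)$ and $\bar\psi(g)=\mathbb E\psi(hgh^{-1})$, with $h$ uniform on $O(r)$. Then $\bar\psi$ satisfies the same hypotheses as $\psi$, is invariant under conjugation, and equals $\delta$ on every reflection. By the triangle inequality, both functions are subadditive under products.

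For $V\in\mathrm{Gr}(k,r)$, let $s_V=I_r-2P_V$, where $P_V$ is the projection onto $V$. Then $\rho(V,V')=\bar\psi(s_Vs_{V'})$ is a continuous invariant pseudometric of negative type. If $V,V'$ are adjacent, $s_Vs_{V'}$ is a product of two reflections, so $\rho(V,V')\le2\delta$. Lemma 2, with $\lceil\sqrt k\,\rceil\le\sqrt{2k}\le\sqrt r$, gives $\rho\le24\sqrt r\,\delta$.

Every element of $SO(r)$ consists of rotations in $k$ orthogonal planes, and each of these is a product of two reflections in its plane. The element therefore has the form $s_Vs_{V'}$. Thus $\bar\psi\le24\sqrt r\,\delta$ on $SO(r)$.

The functions $\psi$ and $\bar\psi$ have the same mean over $SO(r)$. Averaging $\psi(g)\le\psi(h)+\psi(h^{-1}g)$ over $h\in SO(r)$ completes the proof. ∎

## Appendix G. Proof of Theorem 2

**Step 1: unique information has negative type.** Let $K_1,\dots,K_n$ have the same eigenvalues, and realise them as $n$ sources with independent noises. By (A2) and (6),

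$$U(K_i,K_j)=U(K_j,K_i)=\tfrac12\sum_f\Pi(f)\big(f(i)-f(j)\big)^2.$$

The atoms are non-negative, so this is a squared Euclidean distance. With Theorem 1, it follows that $U$ is a continuous pseudometric of negative type on the matrices having any given list of eigenvalues. Invariance of the PID gives $U(gJg^T,gKg^T)=U(J,K)$ for $g\in O(d)$.

Let $W$ be a subspace of $\mathbb R^d$, and let $O(W)$ act as the identity on $W^\perp$. Applying Lemma 3 to $\psi(g)=U(K,gKg^T)$ gives

$$U(K,gKg^T)\le48\sqrt{\dim W}\ \mathbb E\,U(K,s_vKs_v)\qquad(g\in SO(W)),\tag{A4}$$

where $s_v=I_d-2vv^T$ and $v$ is uniform on the unit sphere of $W$.

**Step 2: the effect of a reflection.** For a unit vector $v$,

$$K-s_vKs_v=2(vz^T+zv^T),\qquad z=Kv-(v^TKv)v.$$

Since $z\perp v$, this difference has at most one positive eigenvalue, namely $2\|z\|$. The second bound in (8) gives

$$U(K,s_vKs_v)\le\|Kv\|.\tag{A5}$$

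Suppose further that $v$ lies in a $K$-invariant subspace $E$ on which the eigenvalues of $K$ are at most $\lambda$. The matrices $K$ and $s_vKs_v$ preserve $E$ and agree on $E^\perp$. Hence every $\mu_i$ in (8) is at most $1+\lambda$. By Sylvester's law of inertia, at most one of them exceeds $1$. Therefore

$$U(K,s_vKs_v)\le\tfrac12\log(1+\lambda).\tag{A6}$$

**Step 3: matching the eigenvectors.** Let $K$ and $K'$ have the same eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, of which $q$ are at least $1$. Let $e_1',\dots,e_d'$ be corresponding orthonormal eigenvectors of $K'$. We rotate $K$ into $K'$ in stages, writing $e_i$ for the current eigenvectors.

There is one stage for each $j\ge0$ with $2^j\le q$. At its start, $e_i=\pm e_i'$ for $i<2^j$. Let $W$ be spanned by the $e_i$ and $e_i'$ with $2^j\le i<2^{j+1}$ and $i\le q$. Then $\dim W\le2^{j+1}$, and $W$ lies in $E=\mathrm{span}\{e_i:i\ge2^j\}$.

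Some $g\in SO(W)$ sends $e_i$ to $\pm e_i'$ for these indices, since the freedom of signs lets us fix the determinant. This rotation leaves the earlier eigenvectors unchanged. By (A4) and (A6), it moves the matrix through a distance of at most $48\cdot2^{(j+1)/2}\,\iota_{2^j}$.

If $q<d$, a final rotation of $W=\mathrm{span}\{e_i:i>q\}$ matches the remaining eigenvectors. For this stage, the current matrix satisfies $\mathbb E\|Kv\|^2=\sum_{i>q}\lambda_i^2/\dim W$, and we use (A4) with (A5). Adding all the stages gives

$$U(K,K')\le48\Big[\sqrt2\sum_{2^j\le q}2^{j/2}\,\iota_{2^j}+\Big(\sum_{i>q}\lambda_i^2\Big)^{1/2}\Big].\tag{A7}$$

**Step 4: comparison with $\Phi$.** For $i>q$ and $0\le t\le1$, we have $\lambda_i/(1+t\lambda_i)\ge\lambda_i/2$. The second term in the brackets is therefore at most $4\Phi(K)$.

For the first term, let $q(t)$ be the number of $i\le q$ with $t\lambda_i\ge1/2$. For these indices $\lambda_i/(1+t\lambda_i)\ge1/(3t)$, so

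$$\|K(I_d+tK)^{-1}\|_F\ge\frac{\sqrt{q(t)}}{3t}.$$

Also, for $i\le q$,

$$\iota_i\le\tfrac12\log(2\lambda_i)=\frac12\int_0^1\mathbf 1\{i\le q(t)\}\,\frac{dt}t.$$

Since $\sum_{2^j\le x}2^{j/2}\le(2+\sqrt2)\sqrt x$, it follows that

$$\sum_{2^j\le q}2^{j/2}\,\iota_{2^j}\le\frac{2+\sqrt2}2\int_0^1\sqrt{q(t)}\,\frac{dt}t\le3(2+\sqrt2)\,\Phi(K).$$

Substitution in (A7) gives

$$U(K,K')\le48(10+6\sqrt2)\,\Phi(K)\le900\,\Phi(K).\tag{A8}$$

If there are $k$ non-zero eigenvalues, all equal to $\lambda$, we instead apply Lemma 2 to $\rho(V,V')=U(\lambda P_V,\lambda P_{V'})$ on $\mathrm{Gr}(k,d)$. For adjacent subspaces, (7) with $M=\lambda P_{V+V'}$ gives $\rho(V,V')\le\iota_1$. Hence $U(K,K')\le12\lceil\sqrt k\,\rceil\,\iota_1$ in this case.

**Step 5: conclusion.** For each $j$, let $K_j$ have the ordered eigenvectors of $J_j$ and the eigenvalues of $\Lambda$. Then $K_j\preceq J_j$, so $U(K_1,J_j)\le U(K_1,K_j)$. Also, $R(K_1,\dots,K_1)=\mathcal I(\Lambda)=I_{cc}$. By (9),

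$$I_\cap\ge I_{cc}-\sum_{j=2}^mU(K_1,K_j).$$

Step 4 now gives the lower bound in (12), and its refinement for equal eigenvalues. The upper bound follows from (5) and non-negativity.

For two sources with the same eigenvalues, $I_{cc}=I[\mathbf X_1;\mathbf Y]$, so (12) and (3) give (13). The final assertion follows from Proposition 2. ∎
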